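# Membership in the floating body via order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex floating body, or Tukey depth region, is a multivariate version of the interval between two quantiles. Anderson and Rademacher showed that approximate membership in it can be decided from samples in polynomial time, for symmetric log-concave distributions and for linear images of products of stable distributions. We give a short proof that needs no VC theory, polar body or ellipsoid method. The main observation is that the expectation of an order statistic of the absolute values of a projected sample is exactly convex in the direction of projection. A perceptron then decides membership. The proof also removes the dependence of the complexity on the smallest scale of the distribution.

## 1 Introduction

Quantiles describe the spread of a distribution without any use of moments, and this makes them a basic tool of robust statistics. A distribution in $\mathbb R^n$ has a quantile in every direction. To decide whether a point is central, one must therefore check infinitely many inequalities. For arbitrary data the exact problem is coNP-complete [JP78], so it is natural to ask which distributions make it tractable.

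**The floating body.** The points that satisfy all these inequalities form the convex floating body of [BL88, SW90].

**Definition 1.** *For a real random variable $Z$, let $Q_q(Z)=\inf\{t:P(Z\le t)\ge q\}$. For a random vector $X\in\mathbb R^n$, let*
$$\Phi_qX=\{x:\langle x,\theta\rangle\le Q_q(\langle X,\theta\rangle)\text{ for all unit vectors }\theta\}.$$

The main result of Anderson and Rademacher [AR20, Theorems 16 and 24] is a polynomial time weak membership oracle for $\Phi_qX$ in the log-concave and stable cases. Their proof has four stages:

1. Estimate all directional quantiles at once by the Vapnik–Chervonenkis theorem.
2. Bound the inradius and circumradius of the body.
3. Use convexity of the quantile function to obtain a membership oracle for the polar body.
4. Return to the body itself by two oracle reductions from [GLS88]. The first is the shallow-cut ellipsoid method, whose proof has to be modified so that inverse-polynomial accuracy suffices.

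This scheme comes from [AGNR15], and we know of no other proof of the result. The related papers [Bru18, BMZ22] bound sample complexity but do not give running times polynomial in the dimension.

**Our contributions.** We replace the four stages by one iteration. In the log-concave case it is as follows. Keep a vector $w$, draw a batch of samples, and flip their signs so that they have positive inner product with $w$. Let $Y$ be the sample of a prescribed rank in direction $w$, and add $x-Y$ to $w$. If the query point $x$ is inside the body, then $w$ grows at most like the square root of the number of steps. If $x$ is outside, then $w$ grows linearly.

Theorems 9 and 11 below contain the two theorems of [AR20]. They need no lower bound on the smallest eigenvalue or singular value, and their constants do not depend on the stability index. We use no lemma of [AR20], and we prove the convexity theorem that is quoted there. Section 8, which is not needed for these two theorems, gives the oracle for power-law distributions. We do not revisit the application to Independent Component Analysis. Our algorithm draws fresh samples at each step, whereas uniform convergence lets one sample serve all queries. Appendix A discusses the Hausdorff estimates of [AR20].

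Several ingredients are borrowed. The analysis of the iteration is that of the perceptron [Nov62] and of Blackwell's approachability theorem [Bla56]. Hong [Hon09] used the derivative of an order statistic to estimate the derivative of a quantile. Gaussian smoothing, used in the stable case, is standard [NS17]. Convexity in the log-concave case is due to Meyer and Reisner [MR91] and to Ball. Our proof of it condenses the change-of-variable argument in [CFPP15, Theorem 3.1 and Remark 3.6]. What we add is Lemma 6 and its use: Hong's estimator is an unbiased gradient of a nearby *convex* function, so we never have to bound the error in a derivative.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. Running time counts operations on real numbers, and drawing a sample or a standard Gaussian vector costs $O(n)$. Throughout, $\epsilon>0$, $\delta\in(0,1)$, $q\in(1/2,1)$ and
$$p=2(1-q)\in(0,1).$$
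(For $q\le1/2$ our distributions have $\Phi_qX\subseteq\{0\}$, and weak membership is trivial.)

**Algorithmic convexity.** For a compact convex set $K$, let $K_\epsilon$ be the set of points within distance $\epsilon$ of $K$. Let $K_{-\epsilon}$ be the set of centers of closed $\epsilon$-balls contained in $K$.

**Definition 2** ([GLS88, AR20]). *An $(\epsilon,\delta)$-weak membership oracle for $K$ takes a point $x$ and, with probability at least $1-\delta$, returns TRUE if $x\in K_{-\epsilon}$ and FALSE if $x\notin K_\epsilon$. For other $x$ both answers are allowed.*

A convex, positively homogeneous function $h:\mathbb R^n\to\mathbb R$ is the support function of $K=\{x:\langle x,\cdot\rangle\le h\}$ [Sch14, Theorem 1.7.1]. Consequently,
$$\begin{aligned}x\in K_{-\epsilon}&\implies\langle x,\theta\rangle\le h(\theta)-\epsilon\ \text{ for every unit }\theta,\\ x\notin K_\epsilon&\implies\langle x,u\rangle>h(u)+\epsilon\ \text{ for some unit }u.\end{aligned}\tag{1}$$

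**Probabilistic tools.** The standard symmetric $\alpha$-stable law has characteristic function $e^{-|t|^\alpha}$. We use four classical facts.

- The image of a log-concave density under a surjective linear map is a log-concave density [Pré73].
- Let $\nu$ be a probability measure on $\mathbb R^2$ with density $g$ such that $g^{-1/2}:\mathbb R^2\to(0,\infty]$ is convex. Then $\nu((1-\tau)C+\tau D)\ge\min\{\nu(C),\nu(D)\}$ for closed convex sets $C,D$ and $\tau\in(0,1)$. This is Borell's form of the Brunn–Minkowski inequality [Bor75].
- A symmetric stable law has an even density that is nonincreasing on $[0,\infty)$ [Win36].
- If $Z$ has characteristic function $\varphi$, then $P(|Z|>2/s)\le s^{-1}\int_{-s}^s(1-\varphi(t))\,dt$ for $s>0$ [Dur19, Section 3.3].

## 3 Convexity of the quantile function

For $v\in(0,1)$ and $\theta\in\mathbb R^n$, let
$$h_v(\theta)=Q_{1-v}(|\langle X,\theta\rangle|).$$
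This function of $\theta$ is nonnegative and positively homogeneous.

**Definition 3.** *A random vector $X$ is $R$-regular if*

1. *for every unit $\theta$, the variable $\langle X,\theta\rangle$ has an even density that is nonincreasing on $[0,\infty)$, and $P(|\langle X,\theta\rangle|>t)\le R/t$ for all $t>0$;*
2. *$h_v$ is convex for every $v\in(0,1)$.*

For such $X$ we write $h=h_p$. By symmetry $h(\theta)=Q_q(\langle X,\theta\rangle)$, so (1) holds for $K=\Phi_qX$.

**Lemma 4.** *If $X$ has an even log-concave density and $\lambda_{\max}(\operatorname{Cov}X)\le s_M^2$, then $X$ is $s_M$-regular.*

*Proof.* The marginals are even and log-concave, so Markov's inequality gives condition 1.

By homogeneity, condition 2 says that the set
$$\{h_v\le1\}=\{\theta:P(|\langle X,\theta\rangle|\le1)\ge1-v\}$$
is convex. It is therefore enough to show that $s\mapsto P(|\langle X,\theta+su\rangle|\le1)$ is quasi-concave for all $\theta,u$. This is clear if $\theta,u$ are linearly dependent.

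Otherwise $(U,W)=(\langle X,\theta\rangle,\langle X,u\rangle)$ has an even log-concave density $f$. The law $\nu$ of $(U/W,1/|W|)$ then has density
$$g(a,b)=2b^{-3}f(a/b,1/b),\qquad b>0.$$
The function $F=(2f)^{-1/3}$ is convex, and hence so is its perspective $(z,b)\mapsto bF(z/b)$. Taking $z=(a,1)$ shows that $g^{-1/3}$ is convex, so $g^{-1/2}$ is convex too. Now
$$P(|U+sW|\le1)=\nu\{(a,b):|a+s|\le b\}.$$
The set on the right is the convex cone $\{|a|\le b\}$ translated by $(-s,0)$. By Borell's inequality its measure is quasi-concave in $s$. □

**Lemma 5.** *Let $X=AS$, where $A$ is invertible, $\sigma_{\max}(A)\le s_M$, and $S$ has iid standard symmetric $\alpha$-stable coordinates with $1\le\alpha\le2$. Then $X$ is $2\sqrt n\,s_M$-regular.*

*Proof.* Comparing characteristic functions shows that $\langle X,\theta\rangle$ has the law of $\|A^T\theta\|_\alpha S_1$. Hence the marginal densities have the required shape, and every $h_v$ is a multiple of a norm.

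For $t\ge2$ we have $P(|S_1|>t)\le\frac t2\int_{-2/t}^{2/t}|s|\,ds=2/t$, and this bound is trivial for $t<2$. Finally, $\|A^T\theta\|_\alpha\le\sqrt n\,s_M$ for unit $\theta$. □

## 4 Quantile estimation by one order statistic

Let $X$ be $R$-regular, and set
$$k=1+\left\lceil\frac{192R^2}{p^2\epsilon^2}\right\rceil,\qquad N=\lceil k/p\rceil>k.$$
For iid copies $X_1,\dots,X_N$ of $X$, define
$$\tilde h(\theta)=\text{the }(k+1)\text{st largest of }|\langle X_1,\theta\rangle|,\dots,|\langle X_N,\theta\rangle|,\qquad\bar h(\theta)=E\,\tilde h(\theta).$$
The random function $\tilde h$ is in general not convex, but its mean is.

**Lemma 6.** *The function $\bar h$ is convex and positively homogeneous. For every unit $\theta$ we have $E(\tilde h(\theta)-h(\theta))^2\le\epsilon^2/4$, and in particular $|\bar h(\theta)-h(\theta)|\le\epsilon/2$.*

*Proof.* Let $V_1,\dots,V_N$ be iid uniform in $(0,1)$, and let $V$ be the $(k+1)$st smallest. For fixed $\theta$, the function $\phi(v)=h_v(\theta)$ is nonincreasing, and $\phi(V_i)$ has the law of $|\langle X,\theta\rangle|$. Thus $\tilde h(\theta)$ has the law of $h_V(\theta)$. The law of $V$ does not depend on $\theta$, so
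$$\bar h=E\,h_V$$
is an average of convex, positively homogeneous functions.

Now let $\theta$ be a unit vector. The distribution function of $|\langle X,\theta\rangle|$ is concave on $[0,\infty)$, so $\phi$ is convex. The tail bound gives $0\le\phi(v)\le R/v$. For $v<v'$, a comparison of chords yields
$$\frac{\phi(v)-\phi(v')}{v'-v}\le\frac{\phi(v/2)-\phi(v')}{v'-v/2}\le\frac{4R}{vv'}.$$
That is,
$$|\phi(v)-\phi(v')|\le4R\,|1/v-1/v'|.\tag{2}$$
Since $V$ has the $\mathrm{Beta}(k+1,N-k)$ distribution,
$$E\frac1V=\frac Nk,\qquad\operatorname{Var}\frac1V=\frac{N(N-k)}{k^2(k-1)}\le\frac2{p^2k}.$$
Here we used $k\ge2$, which gives $N(N-k)\le(k/p+1)(k/p-1)$. Also $|N/k-1/p|\le1/k$, so $E(1/V-1/p)^2\le3/(p^2k)$. By (2),
$$E(\phi(V)-\phi(p))^2\le\frac{48R^2}{p^2k}\le\frac{\epsilon^2}4.\qquad\square$$

## 5 Membership from random support points

Let $K$ be a compact convex set with support function $h$. A *support sampler* for $K$ with bound $M$ takes a unit vector $\theta$ and, using fresh randomness, returns a vector $Y$ such that
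$$\langle EY,u\rangle\le h(u)+\frac\epsilon2\ \text{ for all unit }u,\qquad\langle EY,\theta\rangle\ge h(\theta)-\epsilon,\qquad E\|Y\|^2\le M^2.\tag{3}$$
So the mean of $Y$ is nearly in $K$, and nearly extreme in direction $\theta$.

**Algorithm 1** Weak membership from a support sampler

**Input:** A point $x$, accuracy $\epsilon$, a support sampler with bound $M$.

**Output:** TRUE or FALSE.

1. If $\|x\|>M$, return FALSE. Otherwise set $w_0=0$ and $T=\lceil256M^2/\epsilon^2\rceil$.
2. For $t=1,\dots,T$: draw $Y_t$ in direction $w_{t-1}/\|w_{t-1}\|$ (any fixed direction if $w_{t-1}=0$), and set $w_t=w_{t-1}+x-Y_t$.
3. Return TRUE if and only if $\|w_T\|\le\epsilon T/4$.

**Lemma 7** (Correctness of Algorithm 1). *Algorithm 1 is an $(\epsilon,1/4)$-weak membership oracle for $K$. The majority of $O(\log(2/\delta))$ independent runs is an $(\epsilon,\delta)$-weak membership oracle.*

*Proof.* Suppose $x\in K_{-\epsilon}$. By (1) and (3), a draw $Y$ in any direction $\theta$ satisfies $\langle x,\theta\rangle\le\langle EY,\theta\rangle\le M$. Hence $\|x\|\le M$, and $\langle w_{t-1},x-Y_t\rangle$ has nonpositive mean given the past. Expanding the square,
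$$E\|w_t\|^2\le E\|w_{t-1}\|^2+E\|x-Y_t\|^2\le E\|w_{t-1}\|^2+4M^2.$$
By Markov's inequality, FALSE has probability at most $4M^2T/(\epsilon T/4)^2\le1/4$.

Suppose $x\notin K_\epsilon$ and the algorithm reaches step 2. Take $u$ as in (1). Given the past, $\langle x-Y_t,u\rangle$ has mean at least $\epsilon/2$ and variance at most $M^2$. So $\langle w_T,u\rangle\ge\epsilon T/2+Z$, where $Z$ is a sum of martingale differences with $EZ^2\le M^2T$. The answer TRUE forces $Z\le-\epsilon T/4$, which has probability at most $1/16$ by Chebyshev's inequality.

The claim about the majority follows from Hoeffding's inequality. □

## 6 Floating body of a log-concave distribution

In this case the gradient of $\tilde h$ is a support sampler. Up to sign, it is one of the sample points.

**Subroutine 1** Support sampler for a log-concave distribution

**Input:** A unit vector $\theta$, samples of $X$, and $k,N$ as in Section 4.

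**Output:** A vector $Y$.

1. Draw $X_1,\dots,X_N$, and find the index $i$ for which $|\langle X_i,\theta\rangle|$ is the $(k+1)$st largest.
2. Return $Y=\operatorname{sign}(\langle X_i,\theta\rangle)X_i$.

**Lemma 8** (Correctness of Subroutine 1). *For $X$ as in Lemma 4, Subroutine 1 is a support sampler for $\Phi_qX$ with $M^2=Nns_M^2$.*

*Proof.* Let $\Lambda=\max_j\|X_j\|$. Then $E\|Y\|^2\le E\Lambda^2\le N\,E\|X\|^2\le M^2$.

Almost surely the numbers $|\langle X_j,\theta\rangle|$ are distinct and nonzero, and then $\tilde h=\langle Y,\cdot\rangle$ in a neighborhood of $\theta$. Moreover, $\tilde h$ is $\Lambda$-Lipschitz. By Lemma 6, $\bar h$ is subadditive. For unit $u$, dominated convergence therefore gives
$$\langle EY,u\rangle=\lim_{s\downarrow0}\frac{\bar h(\theta+su)-\bar h(\theta)}s\le\bar h(u)\le h(u)+\frac\epsilon2.$$
Finally, $\langle EY,\theta\rangle=\bar h(\theta)\ge h(\theta)-\epsilon/2$. □

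From now on let
$$\kappa=\frac{\max\{1,s_M/\epsilon\}}{1-q}.$$

**Theorem 9.** *Let $X\in\mathbb R^n$ have an even log-concave density. Given samples of $X$, the parameters $q,\epsilon,\delta$, and a bound $s_M^2\ge\lambda_{\max}(\operatorname{Cov}X)$, one can implement an $(\epsilon,\delta)$-weak membership oracle for $\Phi_qX$ with $O(n\kappa^6\log(2/\delta))$ samples and $O(n^2\kappa^6\log(2/\delta))$ time.*

*Proof.* Decreasing $\epsilon$ only strengthens the guarantee, so assume $\epsilon\le s_M$. Combine Lemmas 7 and 8. We have $N=O(s_M^2/(p^3\epsilon^2))$ and $T=O(Nns_M^2/\epsilon^2)$, so one run takes $NT=O(n\kappa^6)$ samples. With linear-time selection, the work per sample is $O(n)$. □

## 7 Floating body of a stable distribution

Stable sample points need not have a second moment, or even a first. The value $\tilde h(z)$ does have a second moment. Indeed, if $X$ is $R$-regular and $B=R/p+\epsilon/2$, then Lemma 6 and the bound $h(z)\le R\|z\|/p$ give
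$$E\,\tilde h(z)^2\le B^2\|z\|^2\qquad\text{for all }z\in\mathbb R^n.\tag{4}$$
So we move the derivative from $\tilde h$ onto a Gaussian density.

**Subroutine 2** Support sampler for a regular distribution

**Input:** A unit vector $\theta$, samples of $X$, $k,N$ as in Section 4, and $\lambda=2B\sqrt n/\epsilon$.

**Output:** A vector $Y$.

1. Draw $X_1,\dots,X_N$ and an independent standard Gaussian vector $G\in\mathbb R^n$.
2. Return $Y=\tilde h(\lambda\theta+G)\,G$.

**Lemma 10** (Correctness of Subroutine 2). *For $R$-regular $X$, Subroutine 2 is a support sampler for $\Phi_qX$ with $M^2=B^2n(\lambda^2+n+2)$.*

*Proof.* By (4), $E\|Y\|^2\le B^2E(\|\lambda\theta+G\|^2\|G\|^2)=M^2$.

Consider the smooth convex function $H(z)=E\,\bar h(z+G)$. Differentiating the Gaussian density gives
$$\nabla H(\lambda\theta)=E(\bar h(\lambda\theta+G)\,G)=EY.$$
Subadditivity of $\bar h$ gives $H(z+su)\le H(z)+s\bar h(u)$ for $s>0$. Hence $\langle EY,u\rangle\le\bar h(u)\le h(u)+\epsilon/2$ for unit $u$.

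By convexity of $H$, Jensen's inequality and (4),
$$\langle EY,\theta\rangle\ge\frac{H(\lambda\theta)-H(0)}\lambda\ge\bar h(\theta)-\frac{B\sqrt n}\lambda\ge h(\theta)-\epsilon.\qquad\square$$

**Theorem 11.** *Let $X=AS\in\mathbb R^n$, where $A$ is invertible and $S$ has iid standard symmetric $\alpha$-stable coordinates with $1\le\alpha\le2$. Given samples of $X$, the parameters $q,\epsilon,\delta$, and a bound $s_M\ge\sigma_{\max}(A)$, one can implement an $(\epsilon,\delta)$-weak membership oracle for $\Phi_qX$ with $O(n^5\kappa^7\log(2/\delta))$ samples and $O(n^6\kappa^7\log(2/\delta))$ time. Neither the algorithm nor the constants depend on $\alpha$.*

*Proof.* Assume again that $\epsilon\le s_M$, and combine Lemmas 5, 7 and 10. We have $N=O(n\kappa^3)$, $B/\epsilon=O(\sqrt n\,\kappa)$ and $\lambda=O(n\kappa)$. Hence $T=O(n^4\kappa^4)$. □

## 8 Extension to power-law distributions

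Let $d$ be the supremum distance between distribution functions. For power-law sources, [AR20] assumes conditions under which the average of $m$ samples is within distance $c/m$ of the Cauchy law [Sat73]. We take this rate as our hypothesis.

**Corollary 12.** *Let $S$ have independent coordinates. Suppose that, for all $i$ and $m$, the average of $m$ iid copies of $S_i$ is within distance $c/m$ of the standard Cauchy law. Let $A$ be invertible with $\sigma_{\max}(A)\le s_M$, and let $X=A\bar S$, where $\bar S$ has iid standard Cauchy coordinates. Given $c,s_M,q,\epsilon,\delta$ and samples of $AS$, one can implement an $(\epsilon,\delta)$-weak membership oracle for $\Phi_qX$ with $\operatorname{poly}(n,c,\kappa,\log(2/\delta))$ time and samples.*

*Proof.* Let $N,B,\lambda,M,Y$ refer to Subroutine 2 for $X$ with accuracy $\epsilon/2$. Put $L=8BM/\epsilon$ and $\eta=B^2/(2NL^2)$. Let $X'$ be the average of $\lceil cn/\eta\rceil$ samples of $AS$. The distance $d$ does not increase under scaling or under addition of an independent variable. Replacing one coordinate at a time therefore gives $d(\langle X',z\rangle,\langle X,z\rangle)\le\eta$ for all $z$.

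Let $\tilde h'$ be the order statistic computed from samples of $X'$. Run Subroutine 2 with $\min\{\tilde h'(z),L\|z\|\}$ in place of $\tilde h(z)$, and call the output $Y'$.

For unit $z$, the event $\tilde h(z)>t$ is determined by $N$ independent indicators, whose means change by at most $2\eta$ when $X'$ replaces $X$. Its probability thus changes by at most $2N\eta$. Integrate over $t\in[0,L]$, and use (4) with the inequality $(y-L)_+\le y^2/L$. This gives
$$|E\min\{\tilde h'(z),L\}-\bar h(z)|\le2N\eta L+B^2/L=2B^2/L.$$
Since $E(\|\lambda\theta+G\|^2\|G\|^2)=(M/B)^2$, we obtain $\|EY'-EY\|\le2BM/L=\epsilon/4$ and $E\|Y'\|^2\le(LM/B)^2$. So $Y'$ satisfies (3) with bound $LM/B$, and Lemma 7 applies. □

## A The floating body of a sample

Let $Z$ be uniform on an iid sample $X_1,\dots,X_N$. On the way to their oracles, Anderson and Rademacher bound the Hausdorff distance $d_H(\Phi_qZ,\Phi_qX)$ by $\epsilon\le1$, with a sample size that stays bounded as $q\downarrow1/2$ [AR20, Theorems 10 and 20]. These statements are not used above. They need an extra hypothesis, because $\Phi_qZ$ can be empty.

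To see this, let $n\ge2$, let $N\ge3$ be odd, and take $q=(N+1)/(2N)$. The empirical quantile is then the median, which is odd in $\theta$. A point $x\in\Phi_qZ$ must therefore project to the median in every direction. The subspaces $(x-X_i)^\perp$ then cover $\mathbb R^n$, so $x$ is a sample point, say $X_1$. Almost surely some hyperplane contains $X_1,X_2$ and no other sample point. Tilting it slightly about $X_1$ in two opposite ways gives $X_1$ two different ranks, a contradiction.

The statements can be repaired by keeping $q$ away from $1/2$; compare the inner ball assumption in [Bru18]. Suppose that the laws of $Z$ and $X$ differ by at most $\eta<\min\{q-1/2,1-q\}$ on every halfspace. Then
$$\Phi_{q-\eta}X\subseteq\Phi_qZ\subseteq\Phi_{q+\eta}X.$$
For regular $X$ it follows that
$$d_H(\Phi_qZ,\Phi_qX)\le\max_\pm\ \sup_{\|\theta\|=1}|h_{p\pm2\eta}(\theta)-h_p(\theta)|.\tag{5}$$

For iid stable coordinates, (2) and Lemma 5 bound (5) by $\epsilon$ when $\eta=\epsilon(1-q)^2/(8\sqrt n)$.

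For isotropic symmetric log-concave $X$ and unit $\theta$, the function $t\mapsto-\log P(\langle X,\theta\rangle>t)$ is convex [Pré73]. By Chebyshev's inequality it increases by at least $\log(3/2)$ on $[-\sqrt2,0]$, so its slope on $[0,\infty)$ is at least $1/4$. Hence $|h_v(\theta)-h_p(\theta)|\le4|\log(v/p)|$, and (5) is at most $\epsilon$ when $\eta=\epsilon(1-q)/8$.

The sample sizes in [AR20] are chosen to guarantee these values of $\eta$, up to the unspecified constant in the stable case. Both statements therefore hold under the additional assumption $\eta<q-1/2$.
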